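# Regenerative Metropolis–Hastings: Exact Sampling with Unbounded Noise at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-marginal algorithm samples from a density that can only be estimated without bias. It is never geometrically ergodic when the estimates are unbounded. We show that this obstruction comes from the accept/reject rule and can be removed.

We introduce Regenerative Metropolis–Hastings (RMH), which replaces the accept/reject coin by a stationary run of Regenerative Rejection Sampling. It uses the same proposals and the same single estimate per step, has no tuning parameter, and leaves the target exactly invariant. Suppose that the noiseless chain has a spectral gap, and that the relative noise $W$ satisfies $\mathbb E[W;W>t]\le\tau(t)$ at every state, for a regular envelope $\tau$. We prove that the total variation error after $n$ steps is $O(e^{-cn}+\tau(cn))$, with explicit constants. In particular, RMH is geometrically ergodic whenever the noise has a uniform exponential moment.

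No algorithm that uses $n$ estimates can guarantee an error below $\tau(16n)/16$, so the rate is optimal for every such envelope. We also show that the change of rule costs at most an absolute constant in asymptotic variance.

## 1 Introduction

Many distributions have a density that cannot be evaluated, even up to a constant, but can be estimated without bias. The standard tool for them is the *pseudo-marginal* (PM) algorithm [8, 4]. It runs Metropolis–Hastings with estimates in place of the density, and keeps the current estimate until a move is accepted. It is *exact*, in the sense that the target is a marginal of its invariant distribution.

After an unusually large estimate, however, almost every proposal is rejected. Andrieu and Roberts [4] showed that, for this reason, PM cannot be geometrically ergodic when the estimates are unbounded. This holds however light their tails are, and averaging a fixed number of them does not help. If the relative noise is bounded by $\bar w$, the spectral gap deteriorates by a factor of order at most $\bar w$ [5]. For unbounded noise the known rates are subgeometric [5, 2, 13]. Refreshing the current estimate at every step can restore geometric ergodicity, but it changes the invariant distribution [18]. Other remedies need more structure, such as binary estimates [16] or control of the random numbers behind the estimates [12].

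The Independence Sampler meets the same obstruction when its likelihood ratio is unbounded [19]. Bozzi [11] showed that *Regenerative Rejection Sampling* (RRS), which he credits to earlier work of Botev, avoids it. RRS adds up the weights of independent proposals and returns the proposal at which the sum passes a threshold. It converges exponentially if the weights are spread-out and have an exponential moment. Related constructions appear in [17, 1]. These methods, like the selection rules of [9, 10, 23], reweight samples from an auxiliary distribution that has to approximate the target globally.

In this paper we run RRS locally, at each state visited by a Metropolis–Hastings chain. Ordinary RRS is only approximate, because its renewal process does not start in equilibrium. Our main observation is that *the reverse of the last accepted move supplies the equilibrium delay*. This gives an exact algorithm, which we call *Regenerative Metropolis–Hastings*. Our main result, Theorem 4.3, bounds its error after $n$ steps by

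$$
B\exp\Big(-\frac{\gamma a^2n}{2^{13}b^3}\Big)+\frac{515B}{a}\,\tau\Big(\frac{an}{512}\Big).
$$

Here $\gamma$ and $a$ are the spectral gap and the minimal acceptance rate of the noiseless chain, $b$ is a scale of the noise, and $B$ measures the quality of the start. To our knowledge, RMH is the first exact sampler that inherits geometric ergodicity from a general noiseless chain using only unbounded estimates.

Several ingredients come from earlier work. Neal [21] carries the accept/reject uniform from step to step and shifts it by a fixed amount. Suwa and Todo [24] build non-reversible kernels by shifting weights. We combine a local Poincaré inequality with a Lyapunov weight as in [7], and truncate in the manner of Fuk and Nagaev [14].

### 1.1 General Outline

- Section 2 fixes the setting and lists the results that we quote.
- Section 3 defines RMH and identifies its renewal structure.
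- Section 4 proves the rate of convergence.
- Section 5 proves that the rate is optimal, and compares it with that of PM.
- Section 6 bounds the asymptotic variance.
- Section 7 gives two applications, and Section 8 concludes.

## 2 Pseudo-Marginal Sampling: Background

### 2.1 Basic Definitions

Let $f$ be a probability density on $\mathbb R^d$, let $f_\propto$ be a multiple of it, and let $g(x,y)$ be a proposal density. Put
$$r(x,y)=\frac{f(y)g(y,x)}{f(x)g(x,y)}.$$
A *call* at $x$ returns the product $f_\propto(x)W_x$, where $W_x\ge0$ is a fresh draw from a law $Q_x$ with mean one. The two factors are not observed separately. We set $W_x=1$ where $f(x)=0$. The total variation distance is $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

For $\zeta=(x,w)$ with $f(x)w>0$, and $\zeta'=(y,w')$, define
$$
\tilde f(d\zeta)=f(x)\,dx\;wQ_x(dw),\qquad \tilde g(\zeta,d\zeta')=g(x,y)\,dy\;Q_y(dw'),
$$
$$\alpha(\zeta,\zeta')=\min\{1,\,r(x,y)w'/w\}.$$
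PM is the Metropolis–Hastings chain with target $\tilde f$, proposal $\tilde g$ and acceptance probability $\alpha$. The $x$-marginal of $\tilde f$ is $f$. The measure of accepted moves is
$$
\Gamma(d\zeta,d\zeta')=\tilde f(d\zeta)\tilde g(\zeta,d\zeta')\alpha(\zeta,\zeta')
=\min\{f(x)g(x,y)w,\;f(y)g(y,x)w'\}\,dx\,dy\,Q_x(dw)Q_y(dw'),
$$
and it is symmetric.

**Assumption 2.1 (Noiseless chain).** There are $0<\gamma\le a\le1$ such that, for all $H\in L^2(f)$ and all $x$ with $f(x)>0$,
$$
\frac12\iint f(x)g(x,y)\min\{1,r\}\,(H(x)-H(y))^2\,dx\,dy\ge\gamma\operatorname{Var}_f(H),
\qquad \int g(x,y)\min\{1,r\}\,dy\ge a .
$$

The first inequality holds for some $\gamma>0$ whenever the noiseless chain is geometrically ergodic [22]. Applied to indicators of sets of small measure, it gives the second with $a=\gamma$, after changing $f$ on a null set.

**Assumption 2.2 (Noise).** There are $b\ge1$ and a function $\tau=e^{-\psi}$ on $[b,\infty)$ such that
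$$
\mathbb E[W_x;W_x>t]\le\tau(t)\qquad\text{for all $x$ and all $t\ge b$.}\tag{2.1}
$$
The function $\psi$ is finite, nondecreasing and unbounded, $\psi(t)/t$ is nonincreasing, and $\tau(b)\le(a/64)^2$.

Such a $\tau$ is continuous, and the last requirement is met by enlarging $b$. Exponential, Weibull, log-normal and polynomial tails are all covered. No second moment is needed.

### 2.2 Known Results

Let $A,A_1,A_2,\dots$ be i.i.d. and nonnegative with mean $\mu\in(0,\infty)$, and let $T_i=T_0+A_1+\dots+A_i$. When $T_0=0$, write $\mathbb U=\sum_{i\ge0}\mathbb P(T_i\in\cdot)$ for the renewal measure, and $R(t)$ for the time from $t$ to the first renewal strictly after $t$. We use the following standard facts [6, Ch. V], which allow an atom of $A$ at zero.

- **(R1)** If $T_0$ is independent of the $A_i$ and has density $\mathbb P(A>t)/\mu$, then $\sum_{i\ge0}\mathbb P(T_i\in dt)=dt/\mu$.
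- **(R2)** $\mu\,\mathbb U([0,t])=t+\mathbb E R(t)$.
- **(R3)** $\mathbb U((s-\ell,s])\le\mathbb U([0,\ell))$, and $\ell/\mu\le\mathbb U([0,\ell))\le2\ell/\mathbb E\min\{A,\ell\}$.

The last two bounds follow from Wald's identity applied to $\min\{A_i,\ell\}$.

A kernel $P$ with invariant law $\Pi$ is *geometrically ergodic* if there is $\varrho<1$ such that $\|P^n(z,\cdot)-\Pi\|=O(\varrho^n)$ for $\Pi$-almost every $z$.

**Theorem 2.1** ([22, Prop. 2.1], [20, Chs. 5 and 15])**.** *Let $P$ be $\Pi$-irreducible and aperiodic on a countably generated space, with invariant law $\Pi$. Then $P$ has a small set $S$ with $\Pi(S)>0$. If $\|\Pi(\cdot\mid S)P^n-\Pi\|$ decays exponentially for such a set, then $P$ is geometrically ergodic.*

## 3 Regenerative Metropolis–Hastings

The state consists of a point $x$, its current estimate $\hat f>0$, and a number $u\in[0,1)$.

> **Algorithm 1** (One step of RMH)
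>
> **Input:** state $(x,\hat f,u)$.
> 1. Simulate $y\sim g(x,\cdot)$ and obtain an estimate $\hat f'$ at $y$.
> 2. Set $\rho\leftarrow\hat f'g(y,x)/(\hat f g(x,y))$.
> 3. If $\rho\le u$, **return** $(x,\hat f,u-\rho)$.
> 4. Otherwise simulate $U\sim\mathcal U(0,1)$ and **return** $(y,\hat f',\,1-U\min\{1,1/\rho\})$.

Redrawing $u$ uniformly before every step would give PM. In RMH, rejected proposals lower $u$ and so bring the next acceptance closer.

We analyse the chain in the coordinates $z=(\zeta,u)$, where $w=\hat f/f_\propto(x)$. Write $\alpha=\alpha(\zeta,\zeta')$ and $\alpha'=\alpha(\zeta',\zeta)$. A step goes to $(\zeta,u-\alpha)$ if $u\ge\alpha$, and to $(\zeta',1-\alpha'U)$ otherwise. Let $L$ be this kernel. To rule out periodicity, we state the convergence results for the lazy kernel $P=(I+L)/2$. Its idle steps make no call.

**Proposition 3.1 (Exactness).** *The law $\Pi(d\zeta,du)=\tilde f(d\zeta)\,du$ is invariant for $L$.*

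*Proof.* For bounded $\varphi$,
$$
\Pi L\varphi=\iint\tilde f(d\zeta)\tilde g(\zeta,d\zeta')\int_0^{1-\alpha}\varphi(\zeta,u)\,du+\iint\Gamma(d\zeta,d\zeta')\,\mathbb E\,\varphi(\zeta',1-\alpha'U).
$$
Since $\Gamma$ is symmetric, the second term equals
$$\iint\Gamma(d\zeta,d\zeta')\,\mathbb E\,\varphi(\zeta,1-\alpha U)=\iint\tilde f(d\zeta)\tilde g(\zeta,d\zeta')\int_{1-\alpha}^1\varphi(\zeta,u)\,du .$$
The two terms add up to $\Pi\varphi$. ∎

We now describe one *visit* to a state. Take $(\zeta^-,\zeta)$ distributed according to $\Gamma$, and start $L$ at $Z_0=(\zeta,1-T_0)$, where $T_0=U\alpha(\zeta,\zeta^-)$. Let $N$ be the step at which a proposal is first accepted, and let $\zeta^+$ be that proposal. We write $\mathbb E_\Gamma$ for the integral over this experiment, without normalizing $\Gamma$.

Put $\mu(\zeta)=\int\alpha(\zeta,\zeta')\tilde g(\zeta,d\zeta')$. We assume $\mu(\zeta)>0$, which follows from Assumption 2.1. The marginal of $\Gamma$ is $\mu\tilde f$.

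**Proposition 3.2.**

1. *$\mathbb E_\Gamma\sum_{i<N}\varphi(Z_i)=\Pi\varphi$ for $\varphi\ge0$, and $\mathbb E[N\mid\zeta]=1/\mu(\zeta)$.*
2. *The pair $(\zeta,\zeta^+)$ is again distributed according to $\Gamma$.*
3. *$\mathbb E[N^2\mid\zeta]\le(2-\mu(\zeta))/\mu(\zeta)^2$.*

*Proof.* Condition on $\zeta$. The values $A_1,A_2,\dots$ of $\alpha$ at the successive proposals are i.i.d. in $[0,1]$ with mean $\mu$. We have $N=\inf\{i:T_i>1\}$, and $Z_i=(\zeta,1-T_i)$ for $i<N$. So the visit is a run of RRS with threshold $1$ and delay $T_0$.

By the symmetry of $\Gamma$, the variable $\alpha(\zeta,\zeta^-)$ has the length-biased law of $A$. Hence $T_0$ has density $\mathbb P(A>t)/\mu$, and (R1) gives statement 1. It also gives statement 2, because
$$\mathbb P(\zeta^+\in d\zeta'\mid\zeta)=\tilde g(\zeta,d\zeta')\sum_i\mathbb P(1-\alpha<T_i\le1)=\tilde g(\zeta,d\zeta')\,\alpha/\mu .$$

Counting pairs of renewals in $[0,1]$, and using (R1) and (R2),
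$$
\mathbb E[N(N+1)\mid\zeta]=\frac2\mu\int_0^1\mathbb U([0,t])\,dt=\frac2{\mu^2}\Big(\frac12+\mathbb E\int_0^1R(t)\,dt\Big).
$$
Let $T$ be the last renewal in $[0,1]$ of the zero-delayed process. Then $R(t)\le T-t$ for $t<T$, and $R(t)\le T+1-t$ for $T\le t\le1$. Therefore $\int_0^1R\le1/2$, which gives statement 3. ∎

Thus RMH accepts moves at the same stationary rate as PM. Its holding times have the same mean as the geometric holding times of PM, and no larger variance.

## 4 Rate of Convergence: The Lyapunov–Poincaré Proof

### 4.1 The Truncated Chain

Throughout this section, Assumptions 2.1 and 2.2 hold. Fix $K\ge b$ and put
$$
\theta=\min\Big\{\frac{\gamma a}{64b^3},\frac{\psi(K)}{4K}\Big\},\qquad \lambda=\frac{a\theta}4,\qquad\kappa=\frac{\gamma a^2}{256b^3}.
$$
Then $\lambda\le\kappa$ and $\theta b\le1$.

As a device for the proof, replace every noise variable $W$ by $W\mathbb I(W\le K)$, and call the resulting kernels $L_K$ and $P_K$. The proof of Proposition 3.1 did not use the mean of $W$. So these kernels preserve $\Lambda$, the restriction of $\Pi$ to $\{w\le K\}$. In this subsection, $W_x,Q_x,\tilde f,\tilde g$ and $\Gamma$ refer to the truncated noise.

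For every $x$ we have
$$
\mathbb E[W_x;W_x\le b]\ge\tfrac12,\qquad\mathbb E[W_xe^{2\theta W_x};W_x>b]\le a/32.\tag{4.1}
$$
The first bound is immediate from (2.1). For the second, monotonicity of $\psi(t)/t$ gives $e^{2\theta w}\le\tau(w)^{-1/2}$ for $b<w\le K$. By (2.1) and the continuity of $\tau$,
$$
\mathbb E[W_x\tau(W_x)^{-1/2};W_x>b]=\int_0^\infty\mathbb E[W_x;W_x>b,\ \tau(W_x)<s^{-2}]\,ds\le\int_0^\infty\min\{\tau(b),s^{-2}\}\,ds .
$$
The last integral is $2\sqrt{\tau(b)}\le a/32$.

Let $C=\{w\le b\}$, so that $\Lambda(C)\ge1/2\ge\Lambda(C^c)$. For bounded $h$, define
$$
\mathcal D(h)=\iint\Lambda(dz)L_K(z,dz')\,(h(z')-h(z))^2,\qquad G(h)=\min_{c\in\mathbb R}\int_C(h-c)^2\,d\Lambda .
$$

The first lemma controls the states with a moderate estimate.

**Lemma 4.1 (Local Poincaré inequality).** *For all bounded $h$, we have $\kappa\,G(h)\le\mathcal D(h)$.*

*Proof.* Let $\bar h(\zeta)$ and $v(\zeta)$ be the mean and variance of $h(\zeta,U)$. By the definition of the kernel,
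$$
\mathcal D(h)=\iint\tilde f(d\zeta)\tilde g(\zeta,d\zeta')\Big[\int_\alpha^1\big(h(\zeta,u)-h(\zeta,u-\alpha)\big)^2du+\int_0^\alpha\mathbb E\big(h(\zeta,u)-h(\zeta',1-\alpha'U)\big)^2du\Big].
$$

*Step 1: the variable $u$.* Fix $\zeta$, a number $\alpha\in(0,1]$ and a constant $c$. Let $e(u)$ equal $h(\zeta,u)-h(\zeta,u-\alpha)$ on $[\alpha,1)$, equal $h(\zeta,u)-c$ on $[0,\alpha)$, and vanish elsewhere. On $[0,1)$,
$$h(\zeta,u)-c=\sum_{0\le j<\lceil1/\alpha\rceil}e(u-j\alpha).$$
Minkowski's inequality and $\lceil1/\alpha\rceil\le2/\alpha$ give $\alpha^2v(\zeta)\le4\int e^2$. Taking $c=h(\zeta',1-\alpha'U)$ and integrating, we get
$$\iint\tilde f(d\zeta)\tilde g(\zeta,d\zeta')\,\alpha^2v(\zeta)\le4\mathcal D(h).$$

For $w\le b$ we have $\alpha\ge\min\{1,r\}\,w'\,\mathbb I(w'\le b)/b$. So $\int\alpha\,d\tilde g\ge a/(2b)$, and by Jensen's inequality
$$
I:=\int_Cv\,d\tilde f\le16\,b^2a^{-2}\,\mathcal D(h).
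$$

*Step 2: accepted moves.* Let $U_1$ be an independent copy of $U$. Write $\bar h(\zeta)-\bar h(\zeta')$ as the sum of
$$
\bar h(\zeta)-h(\zeta,\alpha U_1),\qquad h(\zeta,\alpha U_1)-h(\zeta',1-\alpha'U),\qquad h(\zeta',1-\alpha'U)-\bar h(\zeta').
$$
Integrate their expected squares against $\Gamma$ over $C\times C$. The first gives at most $I$, since $\alpha\,\mathbb E(\bar h(\zeta)-h(\zeta,\alpha U_1))^2\le v(\zeta)$. By the symmetry of $\Gamma$, the same reasoning bounds the third by $I$. The second gives at most $\mathcal D(h)$. Hence
$$
J:=\iint_{C\times C}(\bar h(\zeta)-\bar h(\zeta'))^2\,d\Gamma\le6I+3\mathcal D(h)\le99\,b^2a^{-2}\,\mathcal D(h).
$$

*Step 3: the noiseless chain.* This step follows the bounded-noise argument of [5]. Let $H(x)$ and $S(x)$ be the mean and variance of $\bar h(x,\cdot)$ under the probability proportional to $w\,\mathbb I(w\le b)Q_x(dw)$. The normalizing constant lies in $[1/2,1]$. For $w,w'\le b$ we have $\min\{w,rw'\}\ge\min\{1,r\}ww'/b$. Therefore
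$$
\begin{aligned}
J&\ge\frac1{4b}\iint f(x)g(x,y)\min\{1,r\}\big[(H(x)-H(y))^2+S(x)+S(y)\big]dx\,dy\\
&\ge\frac{\gamma}{2b}\big[\operatorname{Var}_f(H)+\mathbb E_fS\big]\ \ge\ \frac\gamma{2b}\int_C(\bar h-\mathbb E_fH)^2\,d\tilde f .
\end{aligned}
$$
We conclude that $G(h)\le I+2bJ/\gamma\le214\,b^3\gamma^{-1}a^{-2}\,\mathcal D(h)$. ∎

The second lemma controls the states with a large estimate. Here RMH differs from PM: the residual weight $wu$ decreases at a speed that does not deteriorate as $w$ grows.

**Lemma 4.2 (Drift).** *Let $V=1$ on $C$ and $V=e^{\theta(b+wu)}$ on $C^c$. Then $\Lambda V\le2$ and*
$$L_KV\le V-\lambda V\,\mathbb I_{C^c}+\lambda/4 .$$

*Proof.* On $C^c$ we have $V\le e^{2\theta w}$, so $\Lambda V\le2$ by (4.1).

Let $Z_1$ be the state after one step from $z$. Let $W'$ be the noise of the proposal, and put $\Delta=(e^{2\theta W'}-1)\mathbb I(W'>b)$. Since $e^s-1\le se^s$, (4.1) gives $\mathbb E\Delta\le2\theta a/32=\lambda/4$. After an acceptance, $V(Z_1)\le1+\Delta$. If $z\in C$, the same bound holds after a rejection, which proves the claim on $C$.

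Let $z\notin C$. A rejection lowers $wu$ by exactly $rW'$, and we also have $1\le V(z)e^{-\theta b}$. So, whether or not the move is accepted,
$$V(Z_1)\le V(z)\,e^{-\theta\min\{rW',b\}}+\Delta .$$
Now $\min\{rW',b\}\ge\min\{1,r\}W'\mathbb I(W'\le b)$, whose mean is at least $a/2$. Using $e^{-s}\le1-s/2$ on $[0,1]$, we obtain $\mathbb E\,e^{-\theta\min\{rW',b\}}\le1-\lambda$. ∎

### 4.2 Convergence of the Method

**Theorem 4.3 (Rate of convergence of RMH).** *Under Assumptions 2.1 and 2.2, let $\nu$ be an initial law with $\nu\le B\Pi$. Then, for all $n\ge512b/a$,*
$$
\|\nu P^n-\Pi\|\le B\exp\Big(-\frac{\gamma a^2n}{2^{13}b^3}\Big)+\frac{515B}a\,\tau\Big(\frac{an}{512}\Big).
$$

*Proof.* Take $K=an/512$. Let $\nu_K$ be the restriction of $\nu$ to $\{w\le K\}$, and let $c_0$ be its mass divided by that of $\Lambda$. Put
$$h_j=\frac{d(\nu_KP_K^j)}{d\Lambda}-c_0 .$$
Then $|h_j|\le B$ and $\Lambda h_j=0$. Under the measure $\Lambda(dz_0)L_K(z_0,dz_1)$, we have
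$$h_{j+1}(Z_1)=\mathbb E\big[\tfrac12(h_j(Z_0)+h_j(Z_1))\mid Z_1\big].$$
Jensen's inequality then gives
$$
\Lambda(h_{j+1}^2)\le\Lambda(h_j^2)-\tfrac14\mathcal D(h_j),\qquad\Lambda(h_{j+1}^2V)\le\Lambda(h_j^2\,P_KV).\tag{4.2}
$$

Write $h=h_j$ and $E=\int_{C^c}h^2V\,d\Lambda$. Since $h$ has mean zero and $\Lambda(C^c)\le\Lambda(C)$,
$$
\int_Ch^2\,d\Lambda=G(h)+\frac1{\Lambda(C)}\Big(\int_{C^c}h\,d\Lambda\Big)^2\le G(h)+E .
$$
Thus $\Lambda(h^2V)\le G(h)+2E$. By Lemma 4.2 and $V\ge1$,
$$
\Lambda\big(h^2(P_KV-V)\big)\le-\frac\lambda2E+\frac\lambda8\Lambda(h^2V)\le-\frac\lambda8\Lambda(h^2V)+\frac\lambda4G(h).
$$

By Lemma 4.1 and $\lambda\le\kappa$, the last term is at most $\mathcal D(h)/4$. Let $\Phi_j=\Lambda(h_j^2(1+V))$. Adding the two inequalities in (4.2), we find
$$\Phi_{j+1}\le\Phi_j-\frac\lambda8\Lambda(h_j^2V)\le\Big(1-\frac\lambda{16}\Big)\Phi_j .$$
Since $\Phi_0\le3B^2$, every set $A$ satisfies
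$$
|\nu_KP_K^n(A)-c_0\Lambda(A)|\le\tfrac12\Lambda|h_n|\le Be^{-\lambda n/32}.
$$

It remains to remove the truncation. From a common start in $\{w\le K\}$, the two chains can be made to agree until a noise variable exceeds $K$. Within $n$ steps this has probability at most $n\tau(K)/K$. Moreover, $\Pi(w>K)\le\tau(K)$ and $\nu(w>K)\le B\tau(K)$, so $c_0\Lambda(A)\ge\Pi(A)-(B+1)\tau(K)$. Hence
$$
\Pi(A)-\nu P^n(A)\le\Big(B+1+\frac{512}a\Big)\tau(K)+Be^{-\lambda n/32}.
$$
Our choice of $K$ gives $\lambda n/32=\min\{\gamma a^2n/(2^{13}b^3),\,\psi(K)\}$. The claim follows because $2B+1+512/a\le515B/a$. ∎

**Remark 4.1 (Initialization).** It is enough to have a starting point $x$ with density at most $B_0f$. Make $n$ calls at $x$, keep one estimate with probability proportional to its value, and draw $u$ uniformly.

On the event that the $n$ noise variables average at least $1/4$, the resulting law is at most $4B_0\Pi$. By Chernoff's bound for $\min\{W_x,b\}/b$, this event fails with probability at most $e^{-n/(16b)}$. So the start is within $e^{-n/(16b)}$ of a law $\nu\le5B_0\Pi$, and the number of calls is at most doubled.

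**Corollary 4.4 (Geometric ergodicity).** *Let Assumption 2.1 hold. If $\sup_x\mathbb E\,e^{\eta W_x}<\infty$ for some $\eta>0$, then $P$ is geometrically ergodic. If the noise has the same law $Q$ wherever $f>0$, this condition is also necessary.*

*Proof.* Assumption 2.2 holds with $\tau(t)=e^{-\eta t/2}$ and $b$ large. From any state, a move is eventually accepted. The law of the state just after that move is absolutely continuous with respect to $\Pi$, and $P$ preserves this property.

Absolutely continuous laws are total variation limits of laws with bounded density. Theorem 4.3 therefore gives $\|P^n(z,\cdot)-\Pi\|\to0$ for every $z$, so $P$ is $\Pi$-irreducible and aperiodic. Now apply Theorem 4.3 to $\nu=\Pi(\cdot\mid S)$, and use Theorem 2.1.

For necessity, fix $z$ and let $2n$ exceed its coordinate $w$. Then
$$P^n(z,\{w>2n\})\le n\,Q(w>2n)\le\tfrac12\Pi(w>2n).$$
So geometric ergodicity forces $\Pi(w>2n)=\mathbb E[W;W>2n]$ to decay exponentially. ∎

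## 5 Optimality, Comparison with the Pseudo-Marginal Algorithm, and Limitations

Since $\psi(t)\le t\psi(b)/b$, the bound of Theorem 4.3 is $O(\tau(cn))$ for some $c>0$. We now show that no method does better. The proof is a two-point argument with a rare large weight, in the spirit of [9, 10].

Fix $f,g,b,\tau$ as in Section 2, and a set $S$ with $\int_Sf=1/2$. A random variable $\xi\ge1$ with mean $m\le2$ defines an *instance*. In it, a call at $x$ returns $f(x)\xi$ if $x\in S$, with a fresh copy of $\xi$, and returns $f(x)$ otherwise.

The target of this instance gives mass $m/(1+m)$ to $S$. Its unnormalized density lies between $f$ and $2f$, so it satisfies Assumption 2.1 with $\gamma/2$ and $a/2$. We call the instance *admissible* if its noise satisfies (2.1). After enlarging $b$, Theorem 4.3 applies uniformly to all admissible instances.

**Theorem 5.1 (Lower bound for all algorithms).** *Let $16n\ge b$. Consider any randomized algorithm that makes at most $n$ calls, at adaptively chosen points, and outputs a point. On some admissible instance, the law of its output is at distance at least $\tau(16n)/16$ from the target.*

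*Moreover, given one such algorithm for each $n$, there is a single admissible instance on which the distance is at least $\tau(16n)/32$ for infinitely many $n$.*

*Proof.* Let $K=16n$ and $p=\tau(K)\le2^{-12}$. Compare the instance $\xi\equiv1$ with the instance
$$
\mathbb P(\xi=K)=p/K=1-\mathbb P(\xi=1).\tag{5.1}
$$
Both are admissible, since the noise $\xi/m$ is at most $\xi$. Their means differ by at least $15p/16$, so their targets differ on $S$ by at least $p/5$.

The two runs of the algorithm can be coupled to agree except with probability $np/K=p/16$. So on one of the instances the error is at least $\frac12(p/5-p/16)\ge p/16$.

For the second claim, choose increasing $K_j=16n_j\ge b$ with $\tau(K_{j+1})\le\tau(K_j)/2$, and put $p_j=\tau(K_j)/2$. For $\omega\in\{0,1\}^{\mathbb N}$, let $\xi=K_j$ with probability $\omega_jp_j/K_j$, and let $\xi=1$ otherwise. These instances are admissible, because $\sum_{K_j>t}p_j\le\tau(t)$.

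The previous argument applies to any two sequences that differ only in $\omega_j$. Hence, when $\omega$ consists of fair coin flips, the error at $n_j$ is at least $p_j/16$ with probability at least $1/2$. By the reverse Fatou lemma, this happens for infinitely many $j$ with positive probability. ∎

The same instances show how far PM is from this limit, even in the variable $x$ alone.

**Proposition 5.2.** *Let $K\ge\max\{b,4\}$. Run PM, lazy or not, on the instance (5.1) with $p=\tau(K)$ and proposal $g(x,\cdot)=f$. There is an initial law, at most twice the invariant law, from which the error in $x$ after $n$ steps is at least $\frac16\tau(K)e^{-4n/K}$.*

*Proof.* Call a state *high* if its estimate is $Kf(x)$, and *low* otherwise. Start from the invariant law conditioned to be low. At all times, the law of the chain is a mixture of the invariant law conditioned on the two classes.

With $q=p/(2K)$, the chain goes from low to high with probability $q$, and back with probability $(1-q)/K$. The invariant mass of the high class lies between $p/3$ and $p$. At time $n$, the high class therefore lacks mass at least
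$$\frac p3\Big(1-\frac2K\Big)^n\ge\frac p3e^{-4n/K}.$$
Laziness only increases this deficit. Finally, $S$ has conditional probability $1$ in the high class and at most $1/2$ in the low class. ∎

Table 1 lists the resulting costs. For the PM column, take $\psi(K)=\ell/2$ in the first two rows and $K=e^{\sqrt\ell-1}$ in the third. The last row follows from Theorem 5.1.

**Table 1.** Worst-case order of the number of calls needed for error $e^{-\ell}$.

| Envelope $\tau(t)$ | PM needs at least | RMH, and the best possible |
|---|---|---|
| $e^{-t}$ | $\ell^2$ | $\ell$ |
| $e^{-t^\beta}$, $0<\beta<1$ | $\ell^{1+1/\beta}$ | $\ell^{1/\beta}$ |
| $e^{-(\log t)^2}$ | $\sqrt\ell\,e^{\sqrt\ell}$ | $e^{\sqrt\ell}$ |
| $t^{-k}$ | $e^{\ell/k}$ | $e^{\ell/k}$ |

**Remark 5.1 (Limitations).** The envelope has to be uniform in $x$, which excludes estimators that degenerate in the tails of the target. Optimality refers to the dependence on $n$, up to a constant factor and a constant rescaling of $n$. We do not claim that the powers of $a$ and $b$, or the numerical constants, are sharp. For polynomial tails we claim no gain in order over PM.

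## 6 Time-Average Estimator Results

In RMH, the move that ends a visit depends on the move that began it. This could in principle inflate the variance of time averages. We show that the effect is bounded by an absolute constant. The two results of this section do not use Assumptions 2.1 and 2.2, only $\mu(\zeta)>0$.

The key is a minorization for RRS that requires no spread-out condition.

**Lemma 6.1.** *Let $A\in[0,1]$ have mean $\mu>0$. Choose $m\in(0,1]$ with $\mathbb E[A;A>m]\le\mu/7\le\mathbb E[A;A\ge m]$. Then*
$$\mathbb U((t-\beta,t])\ge\frac{\beta}{24\mu}\qquad\text{for all }\beta\in[m,1]\text{ and }t\ge\tfrac1{24}.$$

*Proof.* If $\beta>t$, the left side is $\mathbb U([0,t])\ge t/\mu$, which is enough. If $\beta\le t$, the interval contains at least $\beta/(2m)$ disjoint intervals $(s-m,s]$ with $s\ge m$. So it suffices to show that $\mathbb U((s-m,s])\ge m/(12\mu)$.

Choose $y\ge0$ with $\mathbb U([0,y))\le m/(4\mu)\le\mathbb U([0,y])$. By (R3), $y\le m/4$. Let $[T',T)$ be the renewal cycle that contains $s-m$. If $T>s-y$, then one of the following occurs.

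- The cycle is longer than $m$. For $\ell>m$ we have $\mathbb E\min\{A,\ell\}\ge6\mu/7$. By (R3), this case has probability at most $\mathbb E[2A;A>m]/(6\mu/7)\le1/3$.
- The cycle starts in $(s-m-y,s-m]$ and is longer than $3m/4$. By (R3) and Markov's inequality, this case has probability at most $\mathbb U([0,y))\cdot4\mu/(3m)\le1/3$.

So $T\le s-y$ with probability at least $1/3$. On this event, $[T,T+y]$ lies inside $(s-m,s]$, and it contains on average at least $m/(4\mu)$ renewals. ∎

Let $\phi(\zeta)$ be centred and square integrable under $\tilde f$. Let $\sigma_{\rm PM}^2$ and $\sigma^2$ be the limits of $n^{-1}\operatorname{Var}\sum_{i<n}\phi(\zeta_i)$ for the stationary PM chain and the stationary chain $L$, respectively.

**Theorem 6.2.** *Suppose that $h-Lh=\phi$ has a solution $h\in L^2(\Pi)$. Then*
$$\sigma\le87\,\big(\sigma_{\rm PM}^2+\tilde f(\phi^2)\big)^{1/2}.$$

*Proof.* Put $\varsigma^2=\sigma_{\rm PM}^2+\tilde f(\phi^2)$, which we may assume finite. Write $\|\cdot\|_\Gamma$ for the $L^2$ norm over one visit. Since PM is reversible, the spectral formula for $\sigma_{\rm PM}^2$ [15] and the Cauchy–Schwarz inequality give
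$$
|\tilde f(\phi H)|\le\tfrac12\varsigma\,\|H(\zeta^+)-H(\zeta)\|_\Gamma\qquad\text{for }H\in L^2(\tilde f).\tag{6.1}
$$
Take $H=\phi\,\mathbb I(\mu>\epsilon)/\mu$ and let $\epsilon\to0$. This gives $\tilde f(\phi^2/\mu)\le\varsigma^2$. Consequently (6.1) extends by density to $H\in L^2(\mu\tilde f)$, and Proposition 3.2 gives $\|N\phi\|_\Gamma^2\le2\varsigma^2$.

*Step 1: the variance in terms of one visit.* Let $c(\zeta,\zeta')=\mathbb E\,h(\zeta',1-\alpha'U)$, and write $c^-=c(\zeta^-,\zeta)$ and $c^+=c(\zeta,\zeta^+)$. By Proposition 3.2, these have the same finite norm. On $\{i<N\}$, optional stopping gives
$$h(Z_i)=\mathbb E[(N-i)\phi(\zeta)+c^+\mid\zeta^-,Z_0,\dots,Z_i].$$
It applies because $\sum_k\mathbb E_\Gamma[|h(Z_k)|;N>k]=\Pi|h|<\infty$. In particular, $c^-=\mathbb E[N\phi+c^+\mid\zeta^-,\zeta]$.

The sum of the $\phi(\zeta_i)$ differs by boundary terms from a martingale with increments $h(Z_{i+1})-Lh(Z_i)$. Hence $\sigma^2=2\Pi(\phi h)-\Pi(\phi^2)$. By Proposition 3.2(1), this becomes
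$$
\sigma^2=\mathbb E_\Gamma[N^2\phi^2+2N\phi\,c^+]=\|N\phi+c^+-c^-\|_\Gamma^2 .\tag{6.2}
$$
It follows that $\delta:=\|c^+-c^-\|_\Gamma\le\sigma+\sqrt2\,\varsigma$.

*Step 2: decorrelation.* Condition on $\zeta$. Given $\zeta^-$ and the initial value $u$, the law of $\zeta^+$ is $\mathbb U((u-\alpha,u])\,\tilde g(\zeta,d\zeta')$. Whatever $\zeta^-$ is, we have $u\ge1/24$ with probability at least $23/24$. By Lemma 6.1, the laws of $\zeta^+$ given $\zeta^-$ share a component of mass at least $23/(24\cdot24\cdot7)>1/200$.

So $\zeta^+$ can be drawn independently of $\zeta^-$ on an event of probability $1/200$ that is itself independent of $\zeta^-$. By the Cauchy–Schwarz inequality on the complement, the conditional correlation of $c^-$ and $c^+$ is at most $\sqrt{199/200}\le1-1/400$. With $H(\zeta)=\frac12\mathbb E[c^-+c^+\mid\zeta]$, this yields
$$\|c^+-H(\zeta)\|_\Gamma^2+\|c^--H(\zeta)\|_\Gamma^2\le400\,\delta^2 .$$
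By Proposition 3.2(2), $\|c^+-H(\zeta^+)\|_\Gamma=\|c^--H(\zeta)\|_\Gamma$. Therefore $\|H(\zeta^+)-H(\zeta)\|_\Gamma\le20\sqrt2\,\delta$.

*Step 3: conclusion.* Since $\mathbb E_\Gamma[N\phi H]=\tilde f(\phi H)$, (6.1) and (6.2) give
$$
\sigma^2=\|N\phi\|_\Gamma^2+2\mathbb E_\Gamma[N\phi\,(c^+-H)]+2\tilde f(\phi H)\le2\varsigma^2+60\sqrt2\,\varsigma\delta\le122\,\varsigma^2+85\,\varsigma\sigma .
$$
Hence $\sigma\le87\varsigma$. ∎

**Remark 6.1.** Under Assumptions 2.1 and 2.2, the solution $h$ exists for every bounded $\phi$ as soon as $\sum_n\sqrt{\tau(n)}<\infty$. Indeed, let $D=\{P^n\phi>0\}$, and apply Theorem 4.3 to the density $1+\mathbb I_D-\Pi(D)$. This gives $\Pi|P^n\phi|=O(\tau(cn))$, so $h=\frac12\sum_nP^n\phi$ converges in $L^2(\Pi)$.

## 7 Some Applications

**Example 7.1 (Truncated data).** Suppose the target contains a factor $1/p(x)$, where $p(x)\in(0,1)$ is the probability of an event that can be simulated. The number of trials up to the first success is an unbiased estimate of this factor. Its relative noise is unbounded, and satisfies $\mathbb P(W_x>t)\le e^{1-t}$ whatever $p(x)$ is.

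PM is therefore never geometrically ergodic for this problem. By Corollary 4.4, RMH is geometrically ergodic whenever the noiseless chain is.

**Example 7.2 (High dimension).** Let $M$ be an integer with $\sup_x\mathbb E\,e^{W_x/M}\le1+2/M$. Such an $M$ exists whenever the noise has a uniform exponential moment, and $M=\lceil\bar w\rceil$ works for noise bounded by $\bar w$.

Use the average of $M$ calls as the estimate. Its noise $\bar W$ satisfies $\mathbb E\,e^{\bar W}\le e^2$, so Assumption 2.2 holds with $\tau(t)=e^{-t/2}$ and $b=4\log(64/a)$. By Theorem 4.3, an error $\varepsilon\le1/2$ then costs
$$O\big(M\gamma^{-1}\log(B/\varepsilon)\big)$$
calls, with a constant that depends only on $a$. This is the order obtained in [5] for bounded noise, with the supremum of the noise replaced by an exponential-moment scale.

For instance, let $-\log f$ be strongly convex and smooth, with condition number $\varkappa$. A suitably scaled Gaussian random walk has $a$ bounded below by an absolute constant, and $\gamma$ at least of order $1/(\varkappa d)$ [3]. RMH then needs $O(M\varkappa d\log(B/\varepsilon))$ noisy evaluations.

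## 8 Conclusions

RRS and the Independence Sampler differ in how long they hold a heavy sample. The first holds it for about as long as its weight requires, and the second for a geometric time. We have shown that the first behaviour is available to Metropolis–Hastings with general proposals and estimated densities, with no bias and no additional calls. Under a uniform noise envelope $\tau$, the best achievable error after $n$ calls is $\tau(n)$, up to constants and a rescaling of $n$, and RMH attains it without knowing $\tau$. In particular, geometric ergodicity needs only an exponential moment of the noise.

Two questions remain open. One is the optimal rate when the noise grows in the tails of the target. The other is the best constant in Theorem 6.2, which we expect to be much smaller than 87.

## References

1. C. Andral, R. Douc, H. Marival, C. P. Robert. The importance Markov chain. *Stochastic Process. Appl.* 171, 2024.
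2. C. Andrieu, A. Lee, S. Power, A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50, 2022.
3. C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024.
4. C. Andrieu, G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37, 2009.
5. C. Andrieu, M. Vihola. Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.* 25, 2015.
6. S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
7. D. Bakry, P. Cattiaux, A. Guillin. Rate of convergence for ergodic continuous Markov processes: Lyapunov versus Poincaré. *J. Funct. Anal.* 254, 2008.
8. M. A. Beaumont. Estimation of population growth or decline in genetically monitored populations. *Genetics* 164, 2003.
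9. A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.
10. A. Block, A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.
11. T. Bozzi. Regenerative Rejection Sampling. Master's project, EPFL, 2026. arXiv:2603.12299.
12. G. Deligiannidis, A. Doucet, M. K. Pitt. The correlated pseudomarginal method. *J. R. Stat. Soc. B* 80, 2018.
13. G. Deligiannidis, P. E. Jacob, E. M. Khribch, G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.
14. D. Kh. Fuk, S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 1971.
15. C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.
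16. A. Lee, K. Łatuszyński. Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. *Biometrika* 101, 2014.
17. S. Malefaki, G. Iliopoulos. On convergence of properly weighted samples to the target distribution. *J. Statist. Plann. Inference* 138, 2008.
18. F. J. Medina-Aguayo, A. Lee, G. O. Roberts. Stability of noisy Metropolis–Hastings. *Stat. Comput.* 26, 2016.
19. K. L. Mengersen, R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* 24, 1996.
20. S. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
21. R. M. Neal. Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950.
22. G. O. Roberts, J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2, 1997.
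23. S. Shin, J. Pang, K.-S. Jun. Uniform Race: parameter-free approximate rejection sampling. arXiv:2609.34639.
24. H. Suwa, S. Todo. Markov chain Monte Carlo method without detailed balance. *Phys. Rev. Lett.* 105, 2010.
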